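\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Testing Exchangeable Theories with Rounded and Missing Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exchangeable theories of a binary sequence admit a non-manipulable test that reads only $cn$ digits of the $n$-th forecast, and only on a given set of periods of positive upper density. Suitable sets of density zero also suffice. With $o(n)$ digits, every test that accepts the truth is manipulable.
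\end{abstract}
\maketitle

\section{Introduction}

Bob says that he knows the law of a sequence of zeros and ones, and in each period he states the probability that the next outcome is one. Alice wants to find out whether he knows anything. If every law is admissible she cannot do so: an ignorant Bob can randomize his way through any test of forecasts and outcomes that accepts the truth (Sandroni (2003), Shmaya (2008)). Sandroni and Shmaya (2013) showed that she can succeed when the law is known to be exchangeable.

Their test uses every digit of every forecast. From these digits Alice computes all the moments of Bob's prior, one after another, and then she tests the prior. A single missing or rounded forecast breaks the recursion. It is therefore natural to suspect that screening is an artifact of exact and complete records.

We show that it is not. Fix any $c>0$ and any set of periods of positive upper density, say every Monday. Alice can screen if she reads $cn$ binary digits of the forecast of period $n$ when $n$ is in this set, and nothing otherwise. She can even use suitable sets of density zero.

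We also show that two of our requirements are sharp. First, if she reads $o(n)$ digits, even in every period, then all her tests are manipulable. Second, suppose that she reads the forecasts only during widely separated audits, of which the $j$-th starts in period $N_j$ and lasts $L_j$ periods. Then she can screen if and only if $\sum L_j/N_j=\infty$. This is the condition in M\"untz's theorem on approximation by powers.

The idea of the test is as follows. The outcomes reveal the frequency $q$ of ones. We prove that, on almost every realization, the incomplete record determines Bob's prior near $q$ up to a constant factor, provided $q$ is in its support. This uses the randomness of the data. On the realization $0101\dots$, all symmetric priors forecast $1/2$ in the even periods, but a random realization is too irregular to allow such coincidences. A local version of the test of Olszewski and Sandroni (2009) then completes the construction. For the converse, Bob adds a little noise to his prior. The noise hides the fine structure of the prior away from $q$, and what remains visible can be manipulated.

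\section{Setup}

A \emph{realization} is a sequence $x=(x_0,x_1,\dots)\in\Omega=\{0,1\}^{\mathbb N}$. Let $a_n=x_0+\dots+x_{n-1}$ and $\omega_n(p)=p^{a_n}(1-p)^{n-a_n}$. Write $P_q$ for the law of i.i.d.\ outcomes with mean $q$. By de Finetti's Theorem, $\lambda\mapsto\int P_q\,\lambda(dq)$ is a weak-$^*$ homeomorphism from the set $\Delta([0,1])$ of \emph{priors} onto the paradigm $\Gamma$ of exchangeable theories. We identify a theory with its prior. Its \emph{forecast} in period $n$ is
\[
p_n=\frac{\int p\,\omega_n(p)\,\lambda(dp)}{\int\omega_n(p)\,\lambda(dp)}.
\]

\begin{definition}
A \emph{schedule} is a sequence $m=(m_n)$ in $\{0,1,\dots,\infty\}$. Let $\hat p_n$ be the largest multiple of $2^{-m_n}$ in $[0,1)$ that does not exceed $p_n$, and let $\hat p_n=p_n$ if $m_n=\infty$. The \emph{record} of $\lambda$ over $x$ is $(x,(\hat p_n))$. An \emph{$m$-test} is a Borel function from $\Omega\times[0,1]^{\mathbb N}$ to $\{\text{FAIL},\text{PASS}\}$. A theory \emph{passes} over $x$ if all its forecasts are defined and the test returns PASS on its record.
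\end{definition}

Thus Alice sees all the outcomes, and $m_n=0$ means that she does not see the forecast of period $n$. For $m\equiv\infty$ we obtain all tests that are prequential in the sense of Dawid (1984). The next notions are those used by Sandroni and Shmaya.

\begin{definition}
A test \emph{accepts the truth with probability $1-\epsilon$} if every $\mu\in\Gamma$ passes with $\mu$-probability at least $1-\epsilon$. Now let Bob draw a theory from $\zeta\in\Delta(\Gamma)$, and let $x$ be drawn independently from $\mu$. The test is \emph{$\epsilon$-manipulable} if, for some $\zeta$, he passes with probability greater than $1-\epsilon$ for all $\mu\in\Gamma$. It is \emph{strongly non-manipulable} if, for each $\zeta$, he passes with probability $0$ for a co-meager set of $\mu\in\Gamma$.
\end{definition}

We say that $m$ \emph{permits screening} if some $m$-test accepts the truth with probability $1$ and is strongly non-manipulable.

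\section{Results}

\subsection{Previous results}
Both propositions below are in Sandroni and Shmaya (2013). The first goes back to Sandroni (2003), and the second is their main theorem.

\begin{proposition}\label{old-finite}
If a test depends on finitely many periods and accepts the truth with probability $1-\epsilon$, then it is $(\epsilon+\delta)$-manipulable for every $\delta>0$.
\end{proposition}

\begin{proposition}\label{old-main}
The schedule $m\equiv\infty$ permits screening.
\end{proposition}

\subsection{New results}
A \emph{window} is a set $[N,N+L)$ of consecutive periods. Call a set $D$ of periods \emph{ample} if there are $c>0$ and disjoint windows $[N_j,N_j+L_j)$, the $j$-th of which contains at least $cL_j$ elements of $D$, such that
\begin{equation}\label{ample}
(\log N_j)^4\le L_j\le N_j\qquad\text{and}\qquad\sum_j L_j/N_j=\infty.
\end{equation}
Every set of positive upper density is ample, because it fills a fixed fraction of infinitely many windows $[2^i,2^{i+1})$. The union of the windows $[2^j,2^j+\lceil 2^j/j\rceil)$ is ample and has density zero.

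\begin{theorem}\label{positive}
If $\{n:m_n\ge cn\}$ is ample for some $c>0$, then $m$ permits screening. Moreover, the test can be chosen so that every $\zeta\in\Delta(\Gamma)$ fails almost surely under $P_q$ for a co-meager set of $q\in[0,1]$.
\end{theorem}

\begin{theorem}\label{negative}
Let $0\le N_1<N_2<\cdots$ and $L_j\ge0$ be integers with
\[
\sum_{j\ge2}(L_j+N_{j-1})/N_j<\infty.
\]
Suppose that, outside the windows $[N_j,N_j+L_j)$, the numbers $m_n$ are finite and $m_n=o(n)$. Then every $m$-test that accepts the truth with probability $1-\epsilon$ is $(\epsilon+\delta)$-manipulable for every $\delta>0$.
\end{theorem}

Theorem~\ref{positive} contains Proposition~\ref{old-main}, and Theorem~\ref{negative} contains Proposition~\ref{old-finite}. Together they give two exact criteria.

\begin{corollary}
A nondecreasing schedule permits screening if and only if $\limsup m_n/n>0$.
\end{corollary}
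\begin{proof}
If $m_N\ge2cN$, then $m_n\ge cn$ throughout $[N,2N)$. So Theorem~\ref{positive} applies when the upper limit is positive. Otherwise Theorem~\ref{negative} applies with empty windows.
\end{proof}

\begin{corollary}
Suppose that $\sum N_{j-1}/N_j<\infty$ and $L_j\le N_j$. Let $m_n=\infty$ in the windows $[N_j,N_j+L_j)$ and $m_n=0$ elsewhere. Then $m$ permits screening if and only if $\sum L_j/N_j=\infty$.
\end{corollary}
\begin{proof}
The windows are eventually disjoint, and those with $L_j<(\log N_j)^4$ contribute a finite amount to the sum. Apply the two theorems.
\end{proof}

\subsection{Additional comments}

\subsubsection*{Other non-manipulable tests}
The tests of Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) read the entire theory. Stewart (2011) and Feinberg and Lambert (2015) give prequential tests that may reject a meager set of true theories. Pomatto (2021) characterizes testable paradigms and relates them to likelihood-ratio tests. These papers do not ask how much of the forecasts must be read.

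\subsubsection*{Rounding}
V'yugin (2008) shows that the randomized forecaster of Vovk and Shafer (2005) needs increasing precision. There the constraint is on the forecaster. Here it is on the tester.

\subsubsection*{Remaining cases}
Our theorems concern two outcomes, and they do not classify all schedules. For example, we do not know whether exact forecasts in the prime periods permit screening.

\section{Proof of Theorem~\ref{positive}}

\subsection{Preliminaries}

\subsubsection*{Likelihoods}
Pinsker's inequality gives
\begin{equation}\label{pinsker}
\omega_n(p)\le e^{-2n(p-a_n/n)^2}\max\omega_n .
\end{equation}
Suppose that $a_n/n\to q\in(0,1)$, and put $w_n=\omega_n/\omega_n(q)$. If $O$ is a neighborhood of $q$ and $q\in\supp\lambda$, then for some $c'>0$ and all large $n$
\begin{equation}\label{consistency}
\max w_n=e^{o(n)},\qquad \sup_{p\notin O}w_n(p)\le e^{-c'n},\qquad \int_O w_n\,d\lambda=e^{o(n)}.
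\end{equation}
In particular the posteriors converge weakly to the point mass at $q$, and $p_n\to q$.

\subsubsection*{Subharmonic functions}
Let $u\not\equiv-\infty$ be subharmonic and nonpositive in $\re t>0$. We use two classical facts. The first is the Blaschke condition
\[
\int\frac{\re t}{1+|t|^2}\,d\Delta u(t)<\infty.
\]
The second is the theorem of Ahlfors and Heins (1949): if $\kappa=-\sup u(t)/\re t$, then $u(re^{i\theta})/r\to-\kappa\cos\theta$ as $r\to\infty$, for all $|\theta|<\pi/2$ outside a set of capacity zero.

We also need a weak-type estimate. Given $R>0$, the letter $\tau$ always ranges over $\{\pm R,\pm iR\}$.

\begin{lemma}\label{flat}
There is an absolute constant $C$ with the following property. Let $U$ be continuous on a closed disc of radius $H\ge4R$ with real center $t_0$. Suppose that $\Delta U$ is a signed measure of total variation $\mu$ in the interior, and that $\sup|U|+\mu\le H/C$. Then the set of real $t$ with $|t-t_0|\le H/2$ and $\max_\tau|U(t+\tau)-U(t)|\ge R/7$ has length at most $C\mu$.
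\end{lemma}

\begin{proof}
Write $U(t)=U_0(t)+\frac1{2\pi}\int\log(|t-w|/H)\,d\Delta U(w)$ with $U_0$ harmonic. This identity holds almost everywhere on every horizontal line. The mean of $|U_0|$ over the disc is $O(\sup|U|+\mu)$. So, if $C$ is large, $|\nabla U_0|\le1/14$ on the concentric disc of radius $3H/4$.

After splitting $\Delta U$ into its positive and negative parts, it remains to show the following. For a positive measure $\nu$, the function
\[
\Phi(t)=\int\log\Bigl|1+\frac{\tau}{t-w}\Bigr|\,\nu(dw),\qquad t\in\mathbb R,
\]
satisfies $|\Phi|\ge R/28$ only on a set of length $O(\|\nu\|)$.

If $\tau$ is imaginary, then for each $w$ the integrand has constant sign in $t$, and its integral over $t$ is $\pi(|\im(w-\tau)|-|\im w|)$. Hence $\|\Phi\|_1\le\pi R\|\nu\|$, which suffices. If $\tau$ is real, we may assume that $\nu$ is carried by $\mathbb R$, since for real $t$ the value $\log|t-w|$ is the Poisson average of $\log|t-y|$ over $y\in\mathbb R$. Then $\Phi/\pi$ is the Hilbert transform of a function of $L^1$ norm $R\|\nu\|$, and Kolmogorov's weak-type inequality applies.
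\end{proof}

\subsubsection*{Moment sequences}
Fix $q\in(0,1)$, put $v=q(1-q)$, and let $M\ge100/v$ be an integer. We use the coordinate $\xi$ given by $p=q+\xi\sqrt{v/M}$, and we put $Y_n=(a_n-qn)/\sqrt{vM}$. Then $w_n=\exp(-(n/M)A+Y_nB)$, where
\[
A(\xi)=M\Bigl(q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\Bigr),\qquad
B(\xi)=\sqrt{vM}\,\log\frac{p(1-q)}{q(1-p)}.
\]
These functions are analytic for $|\xi|\le2$ and vanish at $0$, and $A\ge0$ for real $\xi$. On $|\xi|\le1$ we have $|A|\le1$ and $|B|\le2$. As $M\to\infty$ they converge there uniformly to $\xi^2/2$ and $\xi$.

Let $X$ be the backward shift on $\ell^2(\mathbb N)$, so that $(Xh)_i=h_{i+1}$, and let $e_0=(1,0,0,\dots)$. Multiplying a measure on $|\xi|\le1/2$ by $\xi$ applies $X$ to its sequence of moments. Let $\tilde X$ be the unitary backward shift on $\ell^2(\mathbb Z)$, and let $\Pi$ be the projection onto $\ell^2(\mathbb N)$. If $F$ is analytic on the closed unit disc, then $F(X)=\Pi F(\tilde X)\Pi$, and so $\|F(X)\|\le\max_{|\xi|=1}|F|$. The operators
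\[
W(t,s)=\exp\bigl(-tA(X)+sB(X)\bigr)
\]
form a group, commute with $X$, fix $e_0$, and satisfy $\|W(t,s)\|\le e^{|t|+2|s|}$.

\subsection{Proof}
Given $q$, $M$ and $R$, call a finite set $Z\subset\mathbb R^2$ \emph{rich} if
\begin{equation}\label{rich}
\inf_{\|h\|=1}\Bigl\{\max_{(t,s)\in Z}|(W(t,s)h)_0|+\max_\tau\bigl(\|W(\tau,0)h\|-e^{R/5}\bigr)^+\Bigr\}>0.
\end{equation}
We first show that samples of a random walk are usually rich.

\begin{lemma}\label{sample}
Fix $q$, $R\ge5$ and $c,\eta>0$. For all large $M$ and every $J\subseteq\{0,\dots,M-1\}$ with $|J|\ge cM/2$, the set $\{(n/M,Y_n):n\in J\}$ is rich with $P_q$-probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Suppose this fails for sets $J_M$ along a sequence $M\to\infty$. We may assume that $J_M/M$ converges in the Hausdorff metric to a compact set $K$, which must be infinite. By the theorems of Donsker and Skorokhod, we may also assume that the rescaled walks converge uniformly, almost surely, to a Brownian motion $\beta$.

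We claim that almost surely no nonzero entire function of $(t,s)$ vanishes on $\{(t,\beta_t):t\in K\}$. Fix a strictly monotone sequence $t_i\to t_*$ in $K$. If there is such a function, then by Puiseux's theorem the points $(t_i,\beta_{t_i})$ eventually lie on finitely many branches given by fractional power series in $t-t_*$. The ratios $(\beta_{t_i}-\beta_{t_*})^2/|t_i-t_*|$ then have finitely many limit points in $[0,\infty]$. But each ratio has the $\chi^2_1$ law. So the ratios visit any open subinterval of $(0,\infty)$ infinitely often with positive probability, and hence almost surely by Blumenthal's law. This proves the claim.

Choose an outcome for which the claim and the convergence hold, and for which infinitely many of the samples are not rich. For these $M$, choose unit vectors $h_M$ that make the expression in~\eqref{rich} tend to $0$. Pass to a weak limit $h$. The operators $W(t,s)$ converge in norm, locally uniformly, to $\exp(-tX^2/2+sX)$. Therefore the entire function $(\exp(-tX^2/2+sX)h)_0$ vanishes on the graph of $\beta$ over $K$, and so it vanishes identically. At $t=0$ it equals $\sum h_is^i/i!$. Thus $h=0$.

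For entire $F$, the operator $(1-\Pi)F(\tilde X)\Pi$ is a norm limit of operators of finite rank. Since $h_M\to0$ weakly, it follows that
\[
\sum_\tau\|W(\tau,0)h_M\|^2=\sum_\tau\|e^{-\tau\tilde X^2/2}h_M\|^2+o(1)\ge e^{R/\sqrt2}+o(1).
\]
Here we used that $\sum_\tau|e^{-\tau\xi^2/2}|^2\ge e^{R/\sqrt2}$ when $|\xi|=1$. But the left side is at most $4e^{2R/5}+o(1)$. This is a contradiction for $R\ge5$.
\end{proof}

The next lemma replaces the identification lemma of Sandroni and Shmaya. It is essential that the set $\Omega_0$ does not depend on the priors.

\begin{lemma}\label{identify}
Let $D$ be ample. There is a Borel set $\Omega_0$, with $P_q(\Omega_0)=1$ for all $q\in(0,1)$, such that the following holds for every $x\in\Omega_0$. The limit $q(x)=\lim a_n/n$ exists and lies in $(0,1)$. If two priors have $q(x)$ in their supports, and the difference of their forecasts is exponentially small in $n$ along $D$, then they are proportional on a neighborhood of $q(x)$.
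\end{lemma}

\begin{proof}
\emph{Step 1: the set $\Omega_0$.} Take $c$ and windows as in the definition of an ample set. Given $q,M,R$, put
\[
S_k=Y_{kM},\qquad \psi(t)=(R^2+|t|^2)^{1/3},\qquad E=\bigcup_j\Bigl[\frac{N_j}M,\frac{N_j+L_j}M\Bigr].
\]
Call $k$ a \emph{candidate} if the block $[kM,(k+1)M)$ lies in a window and contains at least $cM/2$ periods of $D$. A candidate is \emph{useful} if the set
\[
Z_k=\{(n/M-k,\;Y_n-S_k):n\in D,\ kM\le n<(k+1)M\}
\]
is rich and
\begin{equation}\label{holder}
|S_l-S_k|\le\psi(l-k)\qquad\text{for all integers }l\ge0.
\end{equation}
By Hoeffding's inequality, \eqref{holder} fails with probability at most $4\sum_{l\ge1}\exp(-2v\psi(l)^2/l)$. This bound does not depend on $M$ and tends to $0$ as $R\to\infty$. So, given $\eta>0$, we can choose first $R$ and then, by Lemma~\ref{sample}, $M$ such that each candidate is useful with probability at least $1-\eta$.

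For $F\subseteq\mathbb R$ write $\langle F\rangle_i=\int_{F\cap[1,2^i]}dt/t$. In this notation an index $k$ stands for the interval $[k,k+1]$. By~\eqref{ample}, $\langle E\rangle_i\to\infty$. The $j$-th window contains at least $cL_j/(2M)-2$ candidates, and $1/t$ varies on it by a factor of at most $2$. Hence $\liminf\langle\text{candidates}\rangle_i/\langle E\rangle_i\ge c/5$. Apply Fatou's lemma and Markov's inequality to the corresponding ratio for the candidates that are not useful. We find that, with probability at least $1-10\eta/c$,
\begin{equation}\label{many}
\limsup_i\ \langle\text{useful}\rangle_i/\langle E\rangle_i\ge c/10.
\end{equation}

Let $R_0$ be a large number that depends only on $c$; it is specified in Step 4. Let $\Omega_0$ consist of the $x$ for which $q=q(x)$ exists in $(0,1)$ and~\eqref{many} holds for some integers $R\ge R_0$ and $M\ge100/v$. This set is Borel, since the infimum in~\eqref{rich} is upper semicontinuous in $q$ and in the points of $Z$. As $\eta$ was arbitrary, $P_q(\Omega_0)=1$.

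Now fix $x\in\Omega_0$, with its $q,R,M$. Suppose that $\lambda,\lambda'$ satisfy the hypotheses but are not proportional on any neighborhood of $q$. We will contradict~\eqref{many}.

\smallskip
\emph{Step 2: a subharmonic function.} Let $\alpha,\alpha'$ be the restrictions of the priors to $|\xi|\le1/2$. Their moment sequences $f,f'\in\ell^2$ are linearly independent. Write $f\wedge f'$ for the square-summable array $(f_if'_j-f_jf'_i)_{i<j}$. For $t\in\mathbb C$ and $s\in\mathbb R$ put
\[
u(t,s)=\log\|W(t,s)f\wedge W(t,s)f'\|.
\]
This is finite, and it is subharmonic in $t$, being the logarithm of the norm of an analytic function. Since $\|Wf\wedge Wf'\|\le\|W\|^2\|f\wedge f'\|$, the group property gives
\begin{equation}\label{lip}
|u(t,s)-u(t',s')|\le2|t-t'|+4|s-s'|.
\end{equation}

As $A\ge0$ on the reals, $u(t,0)$ is bounded above for $\re t\ge0$. Suppose that $u(t,0)\le O(1)-\kappa\re t$ there, for some $\kappa>0$. Put $\sigma=\alpha\otimes\alpha'-\alpha'\otimes\alpha$. Then for all $i,j$
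\[
\int\xi^i\xi'^je^{-t(A(\xi)+A(\xi'))}\,d\sigma=O(e^{-\kappa\re t}).
\]
By the Paley--Wiener theorem, the image of $\xi^i\xi'^j\sigma$ under $A(\xi)+A(\xi')$ vanishes on $[0,\kappa)$. So all moments of the restriction of $\sigma$ to $\{A(\xi)+A(\xi')<\kappa\}$ are zero. Then $\sigma$ vanishes near $(0,0)$ and the priors are proportional near $q$, contrary to our assumption. Thus there is no such $\kappa$. The Ahlfors--Heins theorem and~\eqref{lip} now give
\begin{equation}\label{sublinear}
u(t,0)=o(|t|)\qquad\text{uniformly in }\re t\ge0.
\end{equation}

\smallskip
\emph{Step 3: growth at useful indices.} We show that for all large useful $k$
\begin{equation}\label{growth}
\max_\tau u(k+\tau,S_k)-u(k,S_k)\ge R/6.
\end{equation}
Consider the plane spanned by $W(k,S_k)f$ and $W(k,S_k)f'$. Let $e$ be the first of these vectors, divided by its zeroth coordinate. By~\eqref{consistency}, $e\to e_0$ in norm as $k\to\infty$. Let $g$ be a real unit vector in the plane with $g_0=0$, and put $h=Xg$. Then $\|h\|=1$ and $\|e\wedge g\|\to1$. Uniformly for bounded $(t,s)$, we therefore have
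\begin{equation}\label{wedge}
e^{-u(k,S_k)}\,W(k+t,S_k+s)f\wedge W(k+t,S_k+s)f'=\pm\,e_0\wedge W(t,s)g+o(1).
\end{equation}
The array $e_0\wedge W(t,s)g$ has norm $\|W(t,s)h\|$, and its $(0,1)$ entry is $(W(t,s)h)_0$.

Let $(t,s)\in Z_k$ correspond to the period $n\in D$. The $(0,1)$ entry of the wedge product on the left of~\eqref{wedge} is
\[
\int w_n\,d\alpha\int\xi w_n\,d\alpha'-\int\xi w_n\,d\alpha\int w_n\,d\alpha'.
\]
By~\eqref{consistency}, this differs by an exponentially small amount from
\[
\sqrt{M/v}\,(p'_n-p_n)\int w_n\,d\lambda\int w_n\,d\lambda',
\]
which is itself exponentially small. Also $u(k,S_k)=o(k)$, by~\eqref{lip} and~\eqref{sublinear}. Hence $\max_{Z_k}|(W(t,s)h)_0|\to0$.

Since $M$ is fixed, there are only finitely many possible sets $Z_k$. So the infimum in~\eqref{rich} is bounded away from $0$ over useful $k$. For large useful $k$ it follows that $\max_\tau\|W(\tau,0)h\|>e^{R/5}$. Taking norms in~\eqref{wedge} gives~\eqref{growth}.

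\smallskip
\emph{Step 4: such growth is rare.} In this step $C$ denotes absolute constants, while constants in $O(\cdot)$ may depend on anything except the scale. Let $H$ be a large power of $2$, and let $K_H$ be the set of useful indices in $[H,2H)$. Let $\mathcal D_H\subset\mathcal D'_H$ be the discs with center $3H/2$ and radii $H$ and $5H/4$. If $K_H$ is nonempty, we combine the functions $u(\cdot,S_k)$ into the single function
\[
U(t)=\max_{l\in K_H}\bigl(u(t,S_l)-4\psi(t-l)\bigr).
\]
Note that $\psi(l-k)\le\psi(t-l)+|t-k|^{2/3}$. With~\eqref{holder} and~\eqref{lip}, this gives
\[
|U(t)-u(t,S_k)|\le7R^{2/3}\qquad\text{if }k\in K_H\text{ and }|t-k|\le2R.
\]
Thus, by~\eqref{growth}, for $k\in K_H$, $t\in[k,k+1]$ and $R_0$ large,
\begin{equation}\label{Ugrowth}
\max_\tau U(t+\tau)-U(t)\ge R/6-4-14R^{2/3}\ge R/7.
\end{equation}
Taking $l=0$ in~\eqref{holder}, we also get $U=u(\cdot,0)+O(H^{2/3})$ on $\mathcal D'_H$.

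We have $\Delta\psi\le\frac43(R^2+|t|^2)^{-2/3}$, and a lower bound on Laplacians is preserved under finite maxima. Therefore
\[
\Delta U\ge-\Lambda,\qquad\text{where }\Lambda(t)=6\bigl(R^2+\dist(t,K_H)^2\bigr)^{-2/3}.
\]
We estimate the integral of $\Lambda$ over $\mathcal D'_H$. Put $E_H=E\cap[H,2H]$ and $r=(\log H)^4$. The points with $\re t\in E_H$ contribute at most $CR^{-1/3}|E_H|$. For any other point, $\dist(t,K_H)$ is at least the distance to the set of endpoints of the intervals of $E_H$. By~\eqref{ample} there are $O(H/r)$ endpoints. So those of the other points that lie within $r$ of an endpoint contribute $O((H/r)r^{2/3})$. The rest satisfy $\dist(t,K_H)\ge\max(r,|\im t|)$ and contribute $O(Hr^{-1/3})$.

Let $\mu_H$ be the total variation of $\Delta U$ on $\mathcal D_H$, and let $b_H$ be the mass of $\Delta u(\cdot,0)$ on $\mathcal D'_H$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\mathcal D_H$, is supported in $\mathcal D'_H$, and has $\|\Delta\chi\|_1\le C$. Since $|\Delta U|\le\Delta U+2\Lambda$,
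\[
\mu_H\le\int U\Delta\chi+2\int\chi\Lambda\le b_H+CR^{-1/3}|E_H|+O\bigl(H(\log H)^{-4/3}\bigr).
\]
The Blaschke condition gives $\sum_H b_H/H<\infty$, where the sum is over powers of $2$. In particular $\mu_H\le(CR^{-1/3}+o(1))H$. By~\eqref{sublinear}, $\sup_{\mathcal D_H}|U|=o(H)$. So, if $R_0$ is large, Lemma~\ref{flat} applies for all large $H$, and~\eqref{Ugrowth} yields $|K_H|\le C\mu_H$. Divide by $H$ and sum over powers of $2$:
\[
\langle\text{useful}\rangle_i\le CR^{-1/3}\langle E\rangle_i+O(1).
\]
If $CR_0^{-1/3}<c/10$, this contradicts~\eqref{many}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{positive}]
We use a local variant of the category test of Olszewski and Sandroni (2009). Enumerate the rationals of $(0,1)$ as $r_1,r_2,\dots$. Say that $q$ \emph{refutes} $\lambda$ if, for infinitely many $i$,
\begin{equation}\label{refute}
r_i<q<r_i+2^{-i}\qquad\text{and}\qquad\lambda((r_i,q])\le2^{-i}\lambda((r_i,r_i+2^{-i})).
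\end{equation}
This property is the same for two priors that are positive multiples of each other near $q$. The set of $q$ that satisfy~\eqref{refute} has $\lambda$-measure at most $2^{-i}$. So $\lambda$-almost no $q$ refutes $\lambda$.

Apply Lemma~\ref{identify} to $D=\{n:m_n\ge cn\}$. Consider the pairs $(\lambda,x)$ with $x\in\Omega_0$ and $q(x)\in\supp\lambda$. Let $\mathcal R$ be the set of records of those pairs for which $q(x)$ refutes $\lambda$, and let $\mathcal A$ be the set of records of the others. Both sets are analytic. They are disjoint by Lemma~\ref{identify}, since equal records imply $|p_n-p'_n|\le2^{-cn}$ on $D$. By Lusin's separation theorem (Kechris (1995), Theorem 14.7), some Borel set $\mathcal B$ contains $\mathcal R$ and is disjoint from $\mathcal A$.

The test returns FAIL if $x\in\Omega_0$ and at least one of the following holds: the record lies in $\mathcal B$, or $\hat p_n$ does not converge to $q(x)$ along $D$. Otherwise it returns PASS.

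For $\lambda$-almost every $q$, the point $q$ lies in $\supp\lambda$ and does not refute $\lambda$. Together with~\eqref{consistency}, this shows that the test accepts the truth with probability $1$.

Now fix $\zeta$. For each $\lambda$ and $i$, condition~\eqref{refute} holds for all $q>r_i$ sufficiently close to $r_i$. So there is $d_i>0$ such that, with $\zeta$-probability at least $1-2^{-i}$, it holds for all $q\in(r_i,r_i+d_i)$. Let $Q$ be the set of $q\in(0,1)$ that lie in infinitely many of these intervals. Then $Q$ is a dense $G_\delta$, and each $q\in Q$ refutes $\zeta$-almost every $\lambda$.

Suppose that $q\in Q$ refutes $\lambda$. We check that $\lambda$ fails $P_q$-almost surely. If $q\in\supp\lambda$, the record almost surely lies in $\mathcal R$. If $\lambda$ is carried by $\{0,1\}$, its forecasts eventually become undefined. In the remaining case, $\lambda$ vanishes on some interval $(q-\gamma,q+\gamma)$ whose closure lies in $(0,1)$. The inequality $|p_n-q|<\gamma/2$ then requires posterior mass at least $\gamma/4$ on each side of $q$. In the range $0<a_n<n$, raising $a_n$ by one multiplies the posterior odds of the right side by at least a fixed factor greater than $1$. So the inequality holds for a bounded number of values of $a_n$, and its probability tends to $0$. Hence, almost surely, $\hat p_n$ does not converge to $q$ along $D$.

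Thus $\zeta$ fails almost surely under $P_q$ for every $q\in Q$, and so under every theory whose prior is carried by $Q$. These priors form a co-meager set, because $\{\lambda:\lambda(O)>1-1/i\}$ is open and dense whenever $O$ is open and dense.
\end{proof}

\section{Proof of Theorem~\ref{negative}}

\subsection{Preliminaries}

\subsubsection*{Martin's supermartingale}
In a \emph{controlled process}, at each stage a controller chooses an action from a finite set. An outcome is then drawn from a finite set, with a law that depends on the history and the action. A \emph{policy} specifies the actions as functions of the earlier outcomes. The next proposition comes from the auxiliary game of Martin (1998); see also Maitra and Sudderth (1998). The appendix gives a proof.

\begin{proposition}\label{martin}
Let $\ell$ be a Borel function from infinite histories to $[0,1]$. Let $V_0\in(0,1)$ be a rational number greater than the supremum of $\mathbb E\ell$ over policies. Then there are $[0,1]$-valued functions $V_k$ of the first $k$ stages with two properties. Given any history and action, the expectation of $V_k$ is at most $V_{k-1}$. On every infinite history, $\liminf V_k\ge\ell$.
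\end{proposition}

\subsubsection*{Polynomials}
Let $P$ have degree at most $d$, let $I$ be a closed interval, and write $\|P\|_I=\max_I|P|$. The Markov brothers' inequality states that $\|P'\|_I\le2d^2\|P\|_I/|I|$. Chebyshev's growth bound gives $\|P\|_{I'}\le(4|I'|/|I|)^d\|P\|_I$ for every interval $I'\supseteq I$. See Borwein and Erd\'elyi (1995) for both.

Suppose that $I\subseteq[0,1]$, $|I|\ge\gamma/4$, $0<\gamma\le1$ and $d\ge1$. By the first inequality, $|P(r)|\ge\|P\|_I/2$ at some rational $r\in I$ with denominator $\den(r)\le17d^2/\gamma$. For a signed measure $g$ on the rationals, put $\|g\|_*=\sum_r\den(r)^4|g(r)|$. Consider a linear functional on a space of such polynomials, of norm at most $a$ with respect to $\|\cdot\|_I$. By the Hahn--Banach theorem, it is represented by a signed measure $g$ on the rationals of $I$ with
\begin{equation}\label{represent}
\|g\|_*\le2a\,(17d^2/\gamma)^4.
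\end{equation}

\subsubsection*{Noise}
Fix a test as in the theorem. We may assume that $\epsilon+5\delta<1$. Let $\kappa$ be the random measure on the rationals of $[0,1]$ whose weights $\kappa(r)$ are independent and uniform on $[0,\delta\den(r)^{-4}/3]$. Its mass is less than $\delta$. For a prior $\rho$, let $G(\rho,q)$ be the probability that the prior proportional to $\rho+\kappa$ fails, when $x$ is drawn from $P_q$ independently of $\kappa$. That prior dominates $\rho/(1+\delta)$, so
\begin{equation}\label{truth}
\int G(\rho,q)\,\rho(dq)\le\epsilon+\delta.
\end{equation}

Call $x$ \emph{$q$-typical} if $|a_n/n-q|\le n^{-1/3}$ for all $n\ge n_0$. By Hoeffding's inequality, we can fix $n_0$ so that this has $P_q$-probability at least $1-\delta$ for every $q\in[0,1]$.

\subsection{Proof}
Call a signed measure $\nu$ a \emph{$(\gamma,\sigma)$-change at $q$} if $\|\nu\|\le2$, if $\nu$ is carried by $[0,q-\gamma]$ or by $[q+\gamma,1]$, and if $|\int P\,d\nu|\le\sigma\|P'\|_{[0,1]}$ for all polynomials $P$. We first show that a small adjustment of the noise reproduces the effect of such a change in all the windows. The argument is in the spirit of the Clarkson--Erd\H os theory of M\"untz polynomials.

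\begin{lemma}\label{correct}
For all $\gamma,\eta\in(0,1)$ there is $\sigma>0$ with the following property. Let $q\in[0,1]$, let $x$ be $q$-typical, and let $\nu$ be a $(\gamma,\sigma)$-change at $q$. Then there is a signed measure $g$ on the rationals of $[0,1]$ at distance at least $\gamma/2$ from $q$, with $\|g\|_*\le\eta$, such that $\nu-g$ annihilates $\omega_n$ and $p\,\omega_n$ for every $n$ in a window.
\end{lemma}

\begin{proof}
By symmetry we may assume that $\nu\ne0$ is carried by $[q+\gamma,1]$. It suffices to annihilate $\omega_{N_j}Q$ for every $j$ and every polynomial $Q$ of degree at most $L_j$.

For $j\ge2$ put $d_j=C_\gamma(L_j+N_{j-1}+\log N_j)/N_j$. Here $C_\gamma$ is so large that the numbers
\[
\theta_j=\exp(3L_j-\gamma N_jd_j/2),\qquad\Theta_j=(16/\gamma)^{2N_{j-1}}
\]
satisfy $\theta_j\Theta_j\le N_j^{-9}/4$. We have $\sum d_j<\infty$. Choose $j_0$ such that
\[
\sum_{j\ge j_0}d_j\le\gamma/4,\qquad\sum_{j\ge j_0}6(68/\gamma)^4/N_j\le\eta/2,
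\]
and such that for all $j\ge j_0$ and $i<j$
\[
N_j\ge\max(n_0,(4/\gamma)^3,L_j),\qquad N_i+L_i\le2N_{j-1}\le N_j.
\]
Put $y_{j_0}=q+3\gamma/4$ and $y_{j+1}=y_j-d_j$, so that $y_j\ge q+\gamma/2$. Let $\|\cdot\|_j$ be the supremum norm on $[y_j,1]$.

Fix $j\ge j_0$ and write $\omega=\omega_{N_j}$. We claim that
\begin{equation}\label{separate}
\|\omega Q\|_j\le N_j^{-9}\|P+\omega Q\|_{j+1}\qquad\text{if }\deg P\le2N_{j-1}\text{ and }\deg Q\le L_j.
\end{equation}
Since $x$ is typical, $(\log\omega)'\le-\gamma N_j$ on $[q+\gamma/2,1)$. Let $p\in[y_j,1]$, $d=p-y_{j+1}\ge d_j$ and $I=[y_{j+1},y_{j+1}+d_j/2]$. Then
\[
\omega(p)\le e^{-\gamma N_jd/2}\min_I\omega,\qquad |Q(p)|\le(8d/d_j)^{L_j}\|Q\|_I\le e^{3L_jd/d_j}\|Q\|_I.
\]
Hence $\|\omega Q\|_j\le\theta_j\|\omega Q\|_{j+1}$. Chebyshev's bound also gives $\|P\|_{j+1}\le\Theta_j\|P\|_j$. With $a=\|P+\omega Q\|_{j+1}$, we obtain
\[
\|\omega Q\|_j\le\theta_j\bigl(a+\Theta_j(a+\|\omega Q\|_j)\bigr),
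\]
which implies~\eqref{separate}.

We now build $g$ as a sum. On polynomials of degree at most $2N_{j_0-1}$, integration against $\nu$ has norm $O(\sigma)$ with respect to $\|\cdot\|_{j_0}$, with a constant that depends only on $\gamma$ and $j_0$. For small $\sigma$, \eqref{represent} represents this functional by a measure on $[y_{j_0},1]$ with $\|\cdot\|_*\le\eta/2$. Subtract this measure from $\nu$ and call the result $\nu_{j_0}$.

Inductively, suppose that $\nu_j$ is carried by $[y_j,1]$, has total variation at most $3$, and annihilates the polynomials of all windows before the $j$-th. By~\eqref{separate}, the functional $P+\omega Q\mapsto\int\omega Q\,d\nu_j$ is well defined and has norm at most $3N_j^{-9}$ with respect to $\|\cdot\|_{j+1}$. The degrees involved are at most $2N_j$. So it is represented by a measure $g_j$ on $[y_{j+1},1]$ with $\|g_j\|_*\le6(68/\gamma)^4/N_j$. This measure annihilates all polynomials of degree at most $2N_{j-1}$. Hence $\nu_{j+1}=\nu_j-g_j$ continues the induction. Let $g$ be the sum of all the measures subtracted.
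\end{proof}

\begin{lemma}\label{local}
For every sequence $\gamma_k\in(0,1)$, $k\ge1$, there are $\sigma_k>0$ with the following property. Let $q\in[0,1]$, and let $\rho,\rho'$ be priors with $\rho-\rho'=\sum_k\nu_k$ in total variation, where $\nu_k$ is a $(\gamma_k,\sigma_k)$-change at $q$. Then $|G(\rho,q)-G(\rho',q)|\le3\delta$.
\end{lemma}

\begin{proof}
Fix a $q$-typical $x$. For $n$ outside the windows and each multiple $t\in[0,1)$ of $2^{-m_n}$, put
\[
f_{n,t}(p)=(p-t)\,\omega_n(p)/\max\omega_n.
\]
The signs of the integrals of these polynomials against a prior determine $\hat p_n$.

By the Markov brothers' inequality, $\omega_n\ge\frac12\max\omega_n$ on an interval of length $1/(4(n+1)^2)$. Hence $\|f_{n,t}\|_{[0,1]}\ge1/(16(n+1)^2)$, and $|f_{n,t}(r)|\ge1/(32(n+1)^2)$ at some rational $r$ with $\den(r)\le17(n+1)^2$. Conditioning on all weights except $\kappa(r)$, we see that $\int f_{n,t}\,d(\rho+\kappa)$ has density at most $C(n+1)^{10}/\delta$, with $C$ absolute. Put $\iota_n=c_0\delta^22^{-m_n}(n+1)^{-12}$, where $c_0$ is a small absolute constant. By a union bound, with probability at least $1-\delta$,
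\begin{equation}\label{margin}
\Bigl|\int f_{n,t}\,d(\rho+\kappa)\Bigr|>\iota_n\qquad\text{for all these }n\text{ and }t.
\end{equation}

Let $g_k$ be the measure that Lemma~\ref{correct} provides for $\nu_k$, with a bound $\eta_k\le2^{-k}\delta^2/3$ to be chosen. We arrange that
\begin{equation}\label{small}
\Bigl|\int f_{n,t}\,d(\nu_k-g_k)\Bigr|\le2^{-k}\iota_n\qquad\text{for all these }n\text{ and }t.
\end{equation}
If $n\ge\max(n_0,(4/\gamma_k)^3)$, then by~\eqref{pinsker} the left side is at most $3e^{-n\gamma_k^2/8}$. Since $m_n=o(n)$, this gives~\eqref{small} for all $n$ beyond a threshold that does not depend on $\eta_k$ or $\sigma_k$. For the finitely many other $n$, the left side is at most $2(n+1)^2\sigma_k+\eta_k$. So it suffices to choose $\eta_k$, and then $\sigma_k$, small enough. These choices do not depend on $q$, $x$ or the priors.

Let $g=\sum g_k$. The laws of $\kappa+g$ and $\kappa$ are within total variation distance $3\|g\|_*/\delta\le\delta$. So there is a copy $\kappa'$ of $\kappa$ that equals $\kappa+g$ with probability at least $1-\delta$. On that event
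\[
(\rho+\kappa)-(\rho'+\kappa')=\sum_k(\nu_k-g_k).
\]
The two measures then make identical forecasts in the windows. If~\eqref{margin} also holds, then by~\eqref{small} their rounded forecasts agree in all other periods. Their records therefore agree with probability at least $1-2\delta$. Atypical realizations account for at most another $\delta$.
\end{proof}

It remains to manipulate a test that, in effect, sees the prior only to finite precision at each positive distance from $q$. Shmaya (2011) treats the related case of tests that look finitely far ahead. Our loss $G$ takes values other than $0$ and $1$, so we argue directly. We combine Proposition~\ref{martin} with a minimax step in the manner of Sandroni (2003) and Vovk and Shafer (2005).

\begin{proof}[Proof of Theorem~\ref{negative}]
\emph{Step 1: random digits.} Fix integers $M_k\ge2^k/\delta$. Let $u_1,u_2,\dots$ be independent, with $u_k$ uniform on $\{\frac13+\frac{i}{3M_k}:0\le i<M_k\}$. Given $u$ and $z\in\{0,1\}^{\{1,2,\dots\}}$, define nested closed intervals as follows. Start with $[0,1]$. At step $k$, cut the current interval at the fraction $u_k$ of its length. Keep the left part if $z_k=0$ and the right part if $z_k=1$. The $k$-th interval has length between $3^{-k}$ and $(2/3)^k$, and the intervals shrink to a point $\pi(u,z)$.

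Put $\gamma_k=3^{-k-1}/M_k$. Call $(u,z)$ \emph{safe} if $\pi(u,z)$ is at distance at least $\gamma_k$ from the $k$-th cut for every $k$. Given $q$, define $z(q,u)$ by keeping the left part exactly when $q$ does not exceed the cut. Then $\pi(u,z(q,u))=q$. The possible positions of the $k$-th cut are more than $2\gamma_k$ apart. So, for every $q$, the pair $(u,z(q,u))$ is safe with probability at least $1-\sum1/M_k\ge1-\delta$.

Take $\sigma_k$ from Lemma~\ref{local}. Choose integers $0=K(0)<K(1)<\cdots$ with $(2/3)^{K(k)}\le\sigma_k$ for $k\ge1$.

\smallskip
\emph{Step 2: a controlled process.} The outcome of stage $k$ is $o_k=(u_k,z_k)$. A \emph{table of order $n$} is a function of $(o_1,\dots,o_{n-1},u_n)$ with values in a fixed finite $\delta2^{-n}$-dense subset of $[0,1]$. At stage $k$ the controller chooses the tables of orders $K(k-1)+1,\dots,K(k)$. Then $u_k$ is drawn uniformly, and $z_k$ equals $1$ with the probability given by the table of order $k$. For a policy $b$, let $\rho^{b,u}$ be the conditional law of $\pi(u,z)$ given $u$.

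Consider an infinite history, and put $q=\pi(u,z)$. A \emph{$k$-word} is a binary word of length $K(k)$ that first differs from $z$ in place $k$. Using $u$ and the tables in this history, assign to each $k$-word its probability. Let $\rho^*$ put this mass at the left endpoint of the interval of the word, for all $k$ and all $k$-words, and put the remaining mass at $q$. The prior $\rho^*$ is a Borel function of the history.

Suppose that the history is consistent with $b$. The tables of orders up to $K(k)$ are chosen on the basis of $o_1,\dots,o_{k-1}$ only. So the probability just assigned to a $k$-word is its probability under $b$, given $u$. Thus $\rho^*$ is obtained from $\rho^{b,u}$ by moving the mass of each $k$-word a distance of at most $\sigma_k$. If $(u,z)$ is safe, the intervals of all $k$-words lie on one side of $q$, at distance at least $\gamma_k$. Lemma~\ref{local} then gives
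\begin{equation}\label{approx}
|G(\rho^{b,u},q)-G(\rho^*,q)|\le3\delta.
\end{equation}

Define the loss $\ell$ to be $G(\rho^*,q)$ if $(u,z)$ is safe, and $0$ otherwise. By~\eqref{truth} and~\eqref{approx}, its expectation is at most $\epsilon+4\delta$ under every policy. Take $(V_k)$ from Proposition~\ref{martin}, with $V_0<\epsilon+5\delta$.

\smallskip
\emph{Step 3: Bob's randomization.} Let $\mathbb Q_q$ be the law of the sequence $(o_k)$ when $z=z(q,u)$. For a policy $b$, put
\[
\varphi_{k,q}(b)=\mathbb E_{\mathbb Q_q}(V_k-V_{k-1})-\delta2^{-k},
\]
where the actions are those of $b$. The policies form a product of finite sets, and $\varphi_{k,q}$ depends on finitely many coordinates.

We claim that every finite convex combination of these functions is nonpositive at some policy. Group its terms by $k$. The $k$-th group is a nonnegative multiple of $\mathbb E_{\mathbb Q^k}(V_k-V_{k-1})-\delta2^{-k}$, where $\mathbb Q^k$ is a mixture of laws $\mathbb Q_q$. Under $\mathbb Q^k$, the variable $u_k$ is uniform and independent of $o_1,\dots,o_{k-1}$. Let $b$ choose, regardless of the history, a table of order $k$ that is within $\delta2^{-k}$ of $\mathbb Q^k(z_k=1\mid o_1,\dots,o_{k-1},u_k)$. The conditional law of $o_k$ under $\mathbb Q^k$ is then within $\delta2^{-k}$ of its law in the controlled process. Since $0\le V_k\le1$, every group is nonpositive at $b$. This proves the claim.

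By the minimax theorem and compactness, there is a distribution over policies under which every $\varphi_{k,q}$ has nonpositive mean. Bob draws $b$ from this distribution, draws $u$ and $\kappa$ independently, and announces the prior proportional to $\rho^{b,u}+\kappa$.

Fix $q$ and set $z=z(q,u)$. Averaging over $b$ and $u$, we have $\mathbb EV_k\le V_0+\delta$ for all $k$. By Fatou's lemma, $\mathbb E\ell\le V_0+\delta$. By Step 1 and~\eqref{approx}, Bob fails under $P_q$ with probability
\[
\mathbb E\,G(\rho^{b,u},q)\le\delta+3\delta+\mathbb E\ell<\epsilon+10\delta.
\]
Averaging over $q$ gives the same bound under every exchangeable theory. Since $\delta$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\section{Testing and merging}

Sandroni and Shmaya point out that an ignorant expert can be screened even though his forecasts approach the correct ones. Lemma~\ref{identify} locates the information that the test uses. Let $x\in\Omega_0$, and consider two priors with $q(x)$ in their supports. By~\eqref{consistency} their forecasts merge, and they merge exponentially fast if the priors are proportional near $q(x)$. The lemma gives the converse. In particular, exponential merging along the ample set $D$ forces exponential merging along all periods. Theorem~\ref{negative} shows that precision on this exponential scale is also needed for screening.

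\appendix
\section{Proof of Proposition~\ref{martin}}

Consider the following game of perfect information. Player I starts with capital $V_0$. At each stage, Player II names an action. Player I then assigns a rational number in $[0,1]$ to each outcome, with mean at most his current capital. Player II names an outcome, and its number becomes the new capital. Player I wins if the lower limit of his capital is at least $\ell$. The moves form countable sets and the winning set is Borel, so one player has a winning strategy (Martin (1975)). A winning strategy for I provides the functions $V_k$.

Suppose that II has a winning strategy. It never lets the capital reach $1$, since I could then keep it there. Take a position consistent with this strategy, with capital $y$, at which II has just named an action. For each outcome $o$, let $r(o)$ be the supremum of the numbers assigned to $o$ in those legal moves of I to which II replies with $o$. Put $r(o)=0$ if there is no such move. The mean of $r$ is at least $y$. Otherwise I would have a legal move that assigns to each $o$ either $1$ or a number greater than $r(o)$, and no reply to it would be consistent with II's strategy.

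Given $\eta>0$, define a policy that maintains such a position and plays the action named by II. After the outcome $o$ of stage $k$, it extends the position by a move to which II replies with $o$ and which yields capital at least $r(o)-\eta2^{-k}$. If there is no such move, it sets the capital to $0$ forever and plays arbitrarily.

Under this policy the capital is a bounded submartingale, up to errors whose sum is $\eta$. So it converges almost surely, and its limit has mean at least $V_0-\eta$. The limit is at most $\ell$, either because it is $0$ or because II wins. Hence $\mathbb E\ell\ge V_0-\eta$, which contradicts the choice of $V_0$ when $\eta$ is small. \qed

\begin{thebibliography}{99}
\bibitem{AH} L. Ahlfors and M. Heins (1949), Questions of regularity connected with the Phragm\'en--Lindel\"of principle, \emph{Ann. of Math.} 50, 341--346.
\bibitem{BE} P. Borwein and T. Erd\'elyi (1995), \emph{Polynomials and Polynomial Inequalities}, Springer.
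\bibitem{D} A. P. Dawid (1984), Statistical theory: the prequential approach, \emph{J. Roy. Statist. Soc. A} 147.
\bibitem{DF} E. Dekel and Y. Feinberg (2006), Non-Bayesian testing of a stochastic prediction, \emph{Rev. Econ. Stud.} 73.
\bibitem{FL} Y. Feinberg and N. Lambert (2015), Mostly calibrated, \emph{Int. J. Game Theory} 44.
\bibitem{K} A. Kechris (1995), \emph{Classical Descriptive Set Theory}, Springer.
\bibitem{MS} A. Maitra and W. Sudderth (1998), Finitely additive stochastic games with Borel measurable payoffs, \emph{Int. J. Game Theory} 27.
\bibitem{M75} D. A. Martin (1975), Borel determinacy, \emph{Ann. of Math.} 102.
\bibitem{M98} D. A. Martin (1998), The determinacy of Blackwell games, \emph{J. Symbolic Logic} 63.
\bibitem{OS} W. Olszewski and A. Sandroni (2009), A nonmanipulable test, \emph{Ann. Statist.} 37, 1013--1039.
\bibitem{P} L. Pomatto (2021), Testable forecasts, \emph{Theoretical Economics} 16, 129--160.
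\bibitem{Sa} A. Sandroni (2003), The reproducible properties of correct forecasts, \emph{Int. J. Game Theory} 32.
\bibitem{SS} A. Sandroni and E. Shmaya (2013), A prequential test for exchangeable theories, arXiv:1305.4421.
\bibitem{S08} E. Shmaya (2008), Many inspections are manipulable, \emph{Theoretical Economics} 3, 367--382.
\bibitem{S11} E. Shmaya (2011), The determinacy of infinite games with eventual perfect monitoring, \emph{Proc. Amer. Math. Soc.} 139.
\bibitem{St} C. Stewart (2011), Nonmanipulable Bayesian testing, \emph{J. Econ. Theory} 146.
\bibitem{VS} V. Vovk and G. Shafer (2005), Good randomized sequential probability forecasting is always possible, \emph{J. Roy. Statist. Soc. B} 67.
\bibitem{V} V. V. V'yugin (2008), A game-theoretic version of Oakes' example for randomized forecasting, arXiv:0808.3746.
\end{thebibliography}
\end{document}
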